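# Adaptive Bayesian Inference with Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive inference algorithms absorb a change to one factor of a graphical model in logarithmic time, but a change to a parameter that many factors share still costs them linear time. We study factor forests with $n$ nodes, constant degree and constant domain size, whose factors depend on a constant number $K$ of shared parameters. Each factor entry must be zero or have a bounded analytic logarithm; no mixing is assumed. For every $b\le n$ we give a deterministic data structure that handles changes to evidence, single factors and edges in $\tilde O(b^{K/2})$ time, and arbitrary changes to the shared parameters in $\tilde O(n/b)$ time. It returns marginals and likelihoods to relative error $\varepsilon$ in $\tilde O(1)$ time. Here $\tilde O$ hides polynomials in $\log n$, $\log(1/\varepsilon)$ and the regularity bound on the factors. Under the Strong Exponential Time Hypothesis this trade-off admits no polynomial improvement, even for one fixed hidden Markov model. Under that hypothesis the optimal time per operation is therefore $n^{K/(K+2)\pm o(1)}$, while exact MAP estimation requires at least $n^{K/(K+1)-o(1)}$.

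## 1 Introduction

Inference is often repeated on a model that keeps changing. Acar, Ihler, Mettu and Sümer [3] showed that on a factor tree, a change to the evidence, to one factor or to one edge can be absorbed in expected $O(\log n)$ time. One of their reasons for allowing factors to change was that factors are estimated from data, and estimates get revised. Usually, however, what is estimated is a parameter that many factors share: a transition probability of a hidden Markov model (HMM), a feature weight of a conditional random field, or the temperature of a physical model. Revising it alters the whole model at once.

The difficulty is already present in a chain of length $n$ with one shared parameter $\theta$. If we store partial results at the current $\theta$, a new observation is cheap but a new $\theta$ invalidates everything. If we store the likelihood as a polynomial in $\theta$, a new observation can change all of its roughly $n$ coefficients. In both cases one kind of change takes linear time.

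In this paper we determine the cost of supporting both kinds of change, up to subpolynomial factors and assuming the Strong Exponential Time Hypothesis (SETH). Consider a factor forest of constant degree and domain size with a constant number $K$ of shared parameters, regular in the sense of Definition 2.1. For any $1\le b\le n$ we obtain the following worst-case bounds (Theorem 2).

| Operation | Time |
|---|---|
| Change evidence, one factor or one edge | $\tilde O(b^{K/2})$ |
| Replace the shared parameters by any new values | $\tilde O(n/b)$ |
| Query a marginal or the likelihood, to relative error $\varepsilon$ | $\tilde O(1)$ |
| Preprocessing | $\tilde O(n+nb^{K/2-1})$ |

Under SETH, for $b=n^\beta$ with $0<\beta<1$, neither update exponent can be lowered without raising the other, whatever polynomial preprocessing is allowed. When the preprocessing bound is superlinear, it is also optimal for the stated parameter-update and query times (Theorem 3). Balancing the two updates gives $n^{1/3}$ for one parameter, $n^{1/2}$ for two, and $n^{K/(K+2)}$ in general.

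There are three further results.

- A learning algorithm that evaluates the log-likelihood and its gradient at $t$ successive parameter values needs $\tilde O(n+t+nt^{1-2/K})$ time for these evaluations, instead of $O(nt)$ (Corollary 1).
- The update and query bounds extend, with amortized local updates, to pairwise models with cycles and constant treewidth (Corollary 2).
- Marginals and MAP estimates cost the same in [3]. With shared parameters, exact MAP is polynomially harder under SETH (Theorem 4).

The algorithm stores the partial marginalization of each small cluster as a function of $\theta$ (Sec. 3–4). For a cluster of $b$ factors, the logarithm of this function can bend sharply within a window of width $1/b$, which suggests a table of size $b^K$. We show that $\tilde O(b^{K/2})$ suitably shaped cells suffice at high precision, and that the table of a cluster can be built from those of its children in about that much time. The lower bound (Sec. 5) shows that $\tilde O(b)$ observations can make an HMM evaluate a Boolean formula on $\frac K2\log_2 b$ bits of its own parameters. The quantity $b^{K/2}$ is familiar from model selection, where it counts the parameter values that $b$ observations can distinguish [17].

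**Related Work.** Logarithmic-time evidence updates on trees are due to Delcher *et al.* [7]. Acar *et al.* [3] added changes to factors and edges, and Sümer *et al.* [21] treated general graphs with a given elimination tree. Korhonen [12] maintains dynamic programs on changing graphs of bounded treewidth. All of these treat a shared parameter as up to $n$ separate changes. For HMMs, repetitions in the observed sequence give a logarithmic speedup in general [13]. The lower bounds of Backurs and Tzamos [6] concern a growing number of states, whereas our HMM is fixed.

Symbolic dependence on shared parameters is used in sensitivity analysis [16] and in parametric MAP inference [15]. An explicitly given polynomial can be preprocessed for fast evaluation, over finite rings [11] or numerically in one variable [14]. Here, even when the factors are polynomials, a cluster can have order $b^K$ coefficients. Polynomial approximations have also served as sufficient statistics for generalized linear models [9]. We know of no earlier polynomially sublinear bound for both kinds of update without a mixing assumption.

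Several of our tools come from other areas. The exponent $K/2$ for approximating convex functions goes back to Dudley [8]. For $K=1$, convexity of the log-partition function gives the square-root cooling schedules of Štefankovič, Vempala and Vigoda [20]. Our search structure is a version, for convex functions, of the hierarchy of Macbeath regions of Arya, da Fonseca and Mount [5], and such hierarchies were combined with convexification in [2]. Convex approximation alone is not enough here, because its cost is polynomial in $1/\varepsilon$ and the errors of $n/b$ clusters add up. We need polylogarithmic dependence on $1/\varepsilon$, and a construction from function values alone. The lower bound follows the pattern of splitting the variables of a formula [23], in the phased form used for dynamic problems [1].

## 2 Background

**Shared Parameters.** We consider a factor forest with $n$ nodes, degree at most $k$ and domain size at most $d$. It represents a function $g(X;\theta)=\prod_j f_j(X_j;\theta)$, where $\theta\in\Theta=[0,1]^K$. The *likelihood* $Z(\theta)$ is the sum of $g$ over the assignments consistent with the evidence. Marginals are normalized by $Z(\theta)$ when it is nonzero. We write $|\cdot|$ for the Euclidean norm.

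**Definition 2.1.** *Let $L\ge2$. A model is* **$L$-regular** *if every entry of every factor is either identically zero or equal to $e^{\psi(\theta)}$, where $\psi$ is holomorphic with $|\psi|\le L$ on the set of points of $\mathbb C^K$ within distance $1/L$ of $\Theta$, and is real at real points. Each $\psi$ is given by a routine that evaluates it at real points to $q$ bits in time polynomial in $q$ and $L$.*

Different factors may depend on $\theta$ in different ways, and hard constraints are allowed. Log-linear models with coefficients bounded by $A\ge1$ are $O(A)$-regular. So are conditional probability tables whose logits range over $[-A,A]$. Probabilities as small as $1/\mathrm{poly}(n)$ thus need only $L=O(\log n)$.

**Operations.** A *local update* changes the evidence at one variable, replaces one factor, or inserts or deletes an edge and supplies the new table of its factor. The model must remain an $L$-regular forest within the degree bound. A *parameter update* replaces $\theta$ by any point of $\Theta$. A *query* asks for $Z(\theta)$ or for a marginal, to relative error $\varepsilon\le1/2$.

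Throughout, $K,d,k$ are constants. The notation $\tilde O$ hides a polynomial in $L$ and $\log(n/\varepsilon)$ whose degree depends on $K$.

**Cluster Trees.** We first turn the model into one tree with $O(n)$ edges that carries all its weights on edges.

- The state of a factor node is an assignment to its arguments, and the original edges enforce consistency.
- Each factor table and each piece of evidence sits on a pendant edge leading to a one-state vertex.
- One vertex of each component is joined to a one-state hub by an all-ones table. We use the roots of an auxiliary link-cut forest [19] for this.

A local update then amounts to $O(1)$ links and cuts.

In place of the randomized cluster tree of [3] we use its deterministic counterpart, the top tree [4, Theorem 1]. A *cluster* is a connected set of edges with at most two boundary vertices. A top tree is a binary hierarchy of clusters, of height $O(\log n)$, whose leaves are the edges. A link or cut destroys and creates $O(\log n)$ clusters, which are found in $O(\log n)$ time.

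The *cluster function* $Z_C$ is the product of the tables in $C$, summed over the non-boundary vertices. It has $O(1)$ entries, one for each assignment to the boundary. Each entry is a sum of $O(1)$ products of entries of the two children. As a function of $\theta$, an entry is either identically zero or a sum of terms $e^{\Psi(\theta)}$, where each $\Psi$ is a sum of at most $|C|$ of the functions $\psi$. The zero entries are found by the same recursion over the Booleans.

**SETH.** We use the hypothesis of [10] in its randomized form: for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)N})$.

## 3 Tabulating Cluster Functions

In this section we build a table for one nonzero entry of a cluster function. After the rescaling described in Sec. 4, the entry is a finite nonempty sum

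$$Z(\theta)=\sum_x e^{\Psi_x(\theta)},\qquad |\nabla\Psi_x|\le M,\quad \|\nabla^2\Psi_x\|\le M. \tag{1}$$

Here $M\ge1$, each $\Psi_x$ is real at real points, and it is holomorphic and satisfies these bounds on the complex ball $|\theta|<2$. An oracle returns $\log Z$ within $\eta\le1/8$ on the real unit ball. We want a table for the ball $|\theta|\le 1/2$.

**Flat Regions.** Each $\Psi_x+\frac M2|\theta|^2$ is convex on the unit ball. Hence so is $F=\log Z+\frac M2|\theta|^2$, and $|\nabla F|\le 2M$ there. Extend $F$ to a convex $2M$-Lipschitz function on $\mathbb R^K$ by taking the supremum of its tangent planes. Define

$$G=F+\tfrac M2|\theta|^2,\qquad \Delta_\theta(v)=G(\theta+v)+G(\theta-v)-2G(\theta),\qquad E_\lambda(\theta)=\{v:\Delta_\theta(v)\le\lambda\}.$$

The function $\Delta_\theta$ is convex and even, and $M|v|^2\le\Delta_\theta(v)\le4M|v|+M|v|^2$. So $E_\lambda(\theta)$ is a symmetric convex body, and for $0<\lambda\le M$,

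$$\{|v|\le\lambda/(5M)\}\subseteq E_\lambda(\theta)\subseteq\{|v|\le\sqrt{\lambda/M}\}. \tag{2}$$

**Lemma 1.** *Let $E=E_\lambda(\theta)$.*

*(a) $E\subseteq E_{2\lambda}(\theta)\subseteq 2E$.*

*(b) If the affine function $a$ supports $G$ at $\theta$, then $0\le G-a\le\lambda$ on $\theta+E$.*

*(c) If $u\in\frac18E$, then $\frac14E\subseteq E_\lambda(\theta+u)\subseteq4E$.*

*Proof.* Part (a) follows from convexity and $\Delta_\theta(0)=0$.

For (b), let $G_0=G-a\ge0$. Then $G_0(\theta+v)+G_0(\theta-v)=\Delta_\theta(v)\le\lambda$ for $v\in E$.

For (c), first let $u,v\in\frac12E$. By (b), $\Delta_{\theta+u}(v)\le G_0(\theta+u+v)+G_0(\theta+u-v)\le2\lambda$. By (a), this gives $\frac14E\subseteq E_\lambda(\theta+u)$ for every $u\in\frac12E$. If $u\in\frac18E$, it follows that $-u\in\frac12E_\lambda(\theta+u)$. Exchanging the roles of the two points gives $\frac14E_\lambda(\theta+u)\subseteq E$. $\square$

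Individual regions can be very thin. The next lemma shows that, on average, they behave like balls of radius $\sqrt{\lambda/M}$.

**Lemma 2.** *For $0<\lambda\le M$,*

$$\int_{|\theta|\le1}\frac{d\theta}{\operatorname{vol}E_\lambda(\theta)}=O\big((M/\lambda)^{K/2}\big).$$

*Proof.* Consider the compact convex set of approximate subgradients

$$S(\theta)=\{s: G(y)\ge G(\theta)+\langle s,y-\theta\rangle-\lambda\text{ for all }y\}.$$

We bound $\int_{|\theta|\le1}\operatorname{vol}S(\theta)\,d\theta$ from both sides.

Fix $\theta$, and let $E,a,G_0$ be as above. Let $v$ be a boundary point of $E$. Replacing $v$ by $-v$ if necessary, we have $G_0(\theta+v)\ge\lambda/2$. A subgradient $s'$ of $G_0$ at $\theta+v$ satisfies $\langle s',v\rangle\ge\lambda/2$ and

$$G_0(y)\ge\langle s',y-\theta\rangle-\langle s',v\rangle\quad\text{for all }y.$$

Put $\tau=\lambda/(2\langle s',v\rangle)\le1$ and $s=\tau s'$. Then $G_0(y)\ge\tau G_0(y)\ge\langle s,y-\theta\rangle-\lambda/2$. So both $\nabla a$ and $\nabla a+s$ lie in $S(\theta)$, and $\langle s,v\rangle=\lambda/2$.

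The support function of the symmetric set $S(\theta)-S(\theta)$ is therefore at least $\lambda/2$ on the whole boundary of $E$. This means that $S(\theta)-S(\theta)\supseteq\frac\lambda2E^\circ$, where $E^\circ$ is the polar body. The Rogers–Shephard inequality gives $\operatorname{vol}(S-S)\le4^K\operatorname{vol}S$ for convex $S$, and John's theorem gives $\operatorname{vol}E\cdot\operatorname{vol}E^\circ=\Omega(1)$ (see [18]). Hence

$$\operatorname{vol}S(\theta)=\Omega\big(\lambda^K/\operatorname{vol}E_\lambda(\theta)\big).$$

For the other side, let $|\theta|\le1$ and $0\ne s\in S(\theta)$. Taking $y=\theta+s/|s|$ shows that $|s|\le5M$. For fixed $s$, the condition $s\in S(\theta)$ says that $\theta$ minimizes $G-\langle s,\cdot\rangle$ up to $\lambda$. This function is $M$-strongly convex, so all such $\theta$ lie in a ball of radius $\sqrt{2\lambda/M}$. By Fubini's theorem the integral of $\operatorname{vol}S(\theta)$ is $O(M^K(\lambda/M)^{K/2})$. Dividing by $\lambda^K$ proves the lemma. $\square$

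**Cells.** We approximate flat regions by members of a fixed discrete family, so that duplicates can be recognized. A *frame* is an upper triangular matrix $B$ in which each $B_{jj}$ is an integer power of two and each $B_{ij}$ is an integer multiple of $B_{jj}$. Let $P_B=B^{-1}[-1,1]^K$. A *cell* is a pair $(B,c)$ with $Bc\in\mathbb Z^K$, and it occupies the region $c+P_B$. Frames $B,B'$ are *$\kappa$-close* if $P_B\subseteq\kappa P_{B'}$ and $P_{B'}\subseteq\kappa P_B$.

**Lemma 3.** *(a) There is a constant $\gamma\ge1$ such that every symmetric convex body $E$ has a frame with $P_B\subseteq E\subseteq\gamma P_B$.*

*(b) For constant $\kappa$, only $O(1)$ frames are $\kappa$-close to a given one, and they can be listed with $O(1)$ arithmetic operations.*

*Proof.* (a) By John's theorem and a QR factorization, $E$ is within a factor $\sqrt K$ of an ellipsoid $\{|Av|\le1\}$, where $A$ is upper triangular with positive diagonal. Scale each row by a number in $[1,2)$ to make the diagonal entries powers of two, and call the result $A'$. For each row $i$, and for $j=i+1,\dots,K$ in turn, add a multiple of row $j$ of $A'$, with coefficient in $[-\frac12,\frac12]$, so that entry $(i,j)$ becomes a multiple of $A'_{jj}$. This yields a frame $UA'$, where $U$ is unit triangular with bounded entries, so $U^{-1}$ is bounded too. Multiplying by a constant power of two gives the required frame.

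(b) If $B'$ is $\kappa$-close to $B$, then $T=B'B^{-1}$ is upper triangular with entries of absolute value at most $\kappa$. Each $T_{jj}$ is a power of two in $[1/\kappa,\kappa]$. Fix the diagonal and the entries $T_{il}$ with $l<j$. The condition $B'_{ij}=\sum_{l\le j}T_{il}B_{lj}\in B'_{jj}\mathbb Z$ then confines $T_{ij}$ to an arithmetic progression with step $T_{jj}$, which leaves $O(1)$ choices. $\square$

Fix an integer $\Gamma>1024\gamma$. By enlarging $M$ by a constant factor at the outset, we may assume that $\lambda_0=M/\Gamma^2\ge1$ is a power of two. The *levels* are $\lambda=\lambda_0,\lambda_0/2,\dots,1$.

On the unit ball $G=\log Z+M|\theta|^2$, so the oracle gives an estimate $\hat\Delta$ of $\Delta$ within $4\eta\le\lambda/2$. A cell $(B,c)$ *passes at level $\lambda$* if

1. $\hat\Delta_c(v)\le\lambda$ for every vertex $v$ of $16P_B$;
2. $\hat\Delta_c(v)>\lambda$ for every $v=B^{-1}z$ with $z\in\mathbb Z^K$ and $\|z\|_\infty=\Gamma$;
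3. all the points $c\pm v$ used in these tests lie in the unit ball.

We check condition 3 first. The test then takes $O(1)$ oracle calls.

**Lemma 4.** *(a) If $(B,c)$ passes at level $\lambda$, then $8P_B\subseteq E_\lambda(c)$, and every $\theta$ in the cell satisfies $2P_B\subseteq E_\lambda(\theta)\subseteq16\Gamma P_B$.*

*(b) At each level, every $\theta$ with $|\theta|\le1/2$ lies in a cell that passes, whatever the oracle errors are.*

*(c) At most $O((M/\lambda)^{K/2})$ cells pass at level $\lambda$.*

*Proof.* (a) Write $E=E_\lambda(c)$. Condition 1 gives $16P_B\subseteq E_{2\lambda}(c)\subseteq2E$.

Suppose that some $v\in E$ had $\|Bv\|_\infty=4\Gamma$. Round $Bv/4$ to an integer vector $z$ with $\|z\|_\infty=\Gamma$. Then $B^{-1}z\in v/4+P_B\subseteq\frac12E$, so $\Delta_c(B^{-1}z)\le\lambda/2$. This contradicts condition 2. Hence $8P_B\subseteq E\subseteq4\Gamma P_B$, and Lemma 1(c) gives the claim at $\theta$.

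(b) Choose a frame with $P_B\subseteq\frac1{128}E_\lambda(\theta)\subseteq\gamma P_B$, and a cell $(B,c)$ containing $\theta$. By Lemma 1,

$$16P_B\subseteq\tfrac12E_\lambda(c)\subseteq E_{\lambda/2}(c),\qquad E_{2\lambda}(c)\subseteq8E_\lambda(\theta)\subseteq1024\gamma P_B.$$

These inclusions give conditions 1 and 2. By (2), every test point is within $\frac{\Gamma+1}{128}\sqrt{\lambda_0/M}<\frac12$ of $\theta$, which gives condition 3.

(c) By (a), the passing cells that contain a given $\theta$ have pairwise $8\Gamma$-close frames. By Lemma 3(b) there are $O(1)$ such frames, and each has at most $3^K$ cells containing $\theta$. Each of these cells has volume $\Omega(\operatorname{vol}E_\lambda(\theta))$. Passing cells lie in the unit ball, so their number is

$$\sum_{(B,c)}\int_{c+P_B}\frac{d\theta}{\operatorname{vol}P_B}=O\left(\int_{|\theta|\le1}\frac{d\theta}{\operatorname{vol}E_\lambda(\theta)}\right).$$

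Lemma 2 finishes the proof. $\square$

**Tabulation Algorithm.** Let $\kappa=80K\Gamma^3$. Place the root cell $(I,0)$ above level $\lambda_0$ and proceed downward. For each stored cell $(B,c)$, test at the next level all cells $(B',c')$ such that $B'$ is $\kappa$-close to $B$ and $\|B'(c'-c)\|_\infty\le\kappa+1$. There are $O(1)$ of them. Those that pass become the children of $(B,c)$. A search tree ensures that each cell is stored only once per level.

For each stored cell at level 1, put $f(t)=Z(c+B^{-1}t)$. Let $\alpha$ be the affine function that agrees with the oracle's values of $\log f$ at $0,e_1,\dots,e_K$. Store $\alpha$, together with the oracle's values of $fe^{-\alpha}$ on the grid of $(p+1)^K$ Chebyshev points in $[-1,1]^K$.

To evaluate at $\theta$, descend from the root through cells that contain $\theta$. At level 1, interpolate the stored values at $t=B(\theta-c)$ and multiply by $e^{\alpha(t)}$.

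**Theorem 1 (Tabulation).** *Let $Z$ satisfy (1), let $p\ge2$, and suppose that $p^K(\eta+2^{-p})$ is below a sufficiently small constant. The table is built with $O(M^{K/2}p^K)$ oracle calls and $M^{K/2}\,\mathrm{poly}(p,\log M)$ further time. For $|\theta|\le1/2$ it returns $\log Z(\theta)$ within $O(p^K(\eta+2^{-p}))$, in $\mathrm{poly}(p,\log M)$ time and with no oracle calls.*

*Proof.* By Lemma 4(c), all levels together hold $O(M^{K/2})$ cells. By (2) and Lemma 4(a), each is described by $O(\log M)$ bits. This gives the time bounds.

We next show that the descent never gets stuck. Suppose that it has reached $(B,c)$ and that the next level is $\lambda$. By Lemma 4(b), some cell $(B',c')$ containing $\theta$ passes at level $\lambda$.

- If $(B,c)$ passed at level $2\lambda$, then Lemmas 4(a) and 1(a), applied at $\theta$, show that the two frames are $16\Gamma$-close.
- If $(B,c)$ is the root, then $P_{B'}\subseteq P_I\subseteq5\sqrt K\,\Gamma^2E_{\lambda_0}(\theta)\subseteq\kappa P_{B'}$ by (2) and Lemma 4(a).

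Both cells contain $\theta$, so $\|B'(c'-c)\|_\infty\le\kappa+1$. Thus $(B',c')$ is a child of $(B,c)$.

It remains to bound the error in a cell at level 1. There $8P_B\subseteq E_1(c)$, and $c+8P_B$ lies in the unit ball. On this set, both $G$ and $M|\theta|^2$ exceed their tangent planes at $c$ by at most 1, by Lemma 1(b) and (2). So $\log f$ is within 1 of an affine function on $[-8,8]^K$. It follows that $|\log f-\alpha|=O(1)$ there.

Now let $t',t''\in[-8,8]^K$, and put $\theta'=c+B^{-1}t'$ and $v=B^{-1}t''$. The first-order term of $\Psi_x(\theta'+\mathrm iv)$ is purely imaginary, so

$$\operatorname{Re}\Psi_x(\theta'+\mathrm iv)\le\Psi_x(\theta')+\tfrac M2|v|^2\le\Psi_x(\theta')+\tfrac12 .$$

Summing over $x$ gives $|f(t'+\mathrm it'')|\le e^{1/2}f(t')$. Therefore $fe^{-\alpha}$ is holomorphic and $O(1)$ on the polydisc of radius 8, and it is $\Omega(1)$ on $[-1,1]^K$.

By Cauchy's estimates, its Taylor series truncated to degree $p$ in each variable has error $O(8^{-p})$ on $[-1,1]^K$. Chebyshev interpolation reproduces that polynomial and amplifies errors in the data by at most $(1+\frac2\pi\log(p+1))^K=O(p^K)$ [22]. So the interpolant has absolute error, and hence relative error, $O(p^K(\eta+2^{-p}))$. $\square$

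## 4 Queries and Dynamic Changes

Call a cluster *small* if it has at most $b$ edges, and *large* otherwise. A small cluster stores tables for its entries, valid for all $\theta$. A large cluster stores only the values of its entries at the current $\theta$. Single edges are evaluated directly.

**Building the Tables.** Let $H=O(\log n)$ bound the height of the top tree, and let $\rho=1/(8L(H+1))$. Let $\Theta_h$ be the set of real points within distance $(H+1-h)\rho$ of $\Theta$. A small cluster $C$ of height $h\ge1$ is tabulated on $\Theta_h$, as follows.

Cover $\Theta_h$ by $O(\rho^{-K})$ balls of radius $\rho/2$ with centers in $\Theta_h$. Each concentric ball of radius $\rho$ lies in $\Theta_{h-1}$, where the children of $C$ provide an oracle for $Z_C$. Each concentric complex ball of radius $2\rho$ is within $1/(2L)$ of $\Theta$, and there Cauchy's estimates bound the first two derivatives of every $\psi$ by $O(L^3)$. After rescaling $\rho$ to 1, each nonzero entry of $Z_C$ satisfies (1) with $M=O(|C|L^3)$. We apply Theorem 1 to each ball and each nonzero entry.

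**Queries.** The likelihood is the sum of the entries of the root. For the marginal of $x_i$, take each value of $x_i$ in turn and multiply the table on its pendant edge by the indicator of that value. Recompute the ancestors of this edge at the current $\theta$, in temporary storage, reading each sibling from its stored values or its table. Then normalize.

**Dynamic Updates.** After a local update, process the new clusters of the top tree from the bottom up. Tabulate the small ones and evaluate the large ones. After a parameter update, re-evaluate all large clusters from the bottom up, reading their small children from the tables.

**Theorem 2 (Adaptive Inference).** *Fix $K,d,k$ and let $1\le b\le n$. For $L$-regular factor forests, this deterministic data structure uses $\tilde O(n+nb^{K/2-1})$ preprocessing time and space. In the worst case, it performs a local update in $\tilde O(b^{K/2})$ time and a parameter update in $\tilde O(n/b)$ time, and it answers a query to relative error $\varepsilon$ in $\tilde O(1)$ time.*

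*Proof.* We first choose the precision. Let $p=\lceil C_0\log^2(nL/\varepsilon)\rceil$ for a large constant $C_0$, and use floating-point numbers with $O(p)$ bits. Logarithms of nonzero entries have size and Lipschitz constant $\mathrm{poly}(n,L)$, and interpolation amplifies errors by $\mathrm{poly}(p)$. So rounding, including that of evaluation points, contributes $O(2^{-p})$ at each step.

Measure errors on the logarithmic scale. They add under products and do not grow under sums of nonnegative numbers. By Theorem 1, the largest error $\eta_h$ at height at most $h$ satisfies $\eta_h=O(p^K(\eta_{h-1}+2^{-p}))$, for small and large clusters alike. Every error, including that of a query, is thus at most $p^{O(\log n)}2^{-p}$. For large $C_0$ this is below $\varepsilon/4$ and meets the hypothesis of Theorem 1 at every height.

A table lookup takes $\tilde O(1)$ time and does not recurse, so tabulating $C$ takes $\tilde O(|C|^{K/2})$ time. A local update creates $O(\log n)$ clusters and a query visits $O(\log n)$, which gives their bounds.

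Clusters of equal height are edge-disjoint. Hence there are $O(Hn/b)$ large clusters. They are closed under taking parents, so a parameter update reaches them from the root in $\tilde O(n/b)$ time.

For preprocessing, we build the top tree first and the tables afterwards. Small clusters satisfy $|C|^{K/2}\le|C|\max(1,b^{K/2-1})$, and $\sum_C|C|=O(Hn)$. $\square$

**Corollary 1 (Learning).** *In the setting of Theorem 2, suppose that $Z$ is nonzero. Then $\log Z$ and its gradient can be computed within $\varepsilon$ at $t$ adaptively chosen parameter values in total time $\tilde O(n+t+nt^{1-2/K})$.*

*Proof.* Take $b=n$ if $K\le2$, and $b=\min(n,t^{2/K})$ otherwise. The Hessian of $\log Z$ is the mean of $\nabla^2\Psi_x$ plus the covariance of $\nabla\Psi_x$, so it is bounded by $\mathrm{poly}(n,L)$. The gradient therefore follows from $K$ finite differences, with step and accuracy $(\varepsilon/nL)^{O(1)}$. $\square$

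**Corollary 2 (Graphs with Cycles).** *Consider $L$-regular pairwise models on $n$ variables whose graph starts with no edges and always has treewidth at most a constant $w$. The bounds of Theorem 2 for parameter updates and queries still hold, and any $t$ local updates take total time $\tilde O((n+t)b^{K/2})$, including initialization.*

*Proof.* Korhonen [12, Theorem 1.1] maintains a rooted binary tree decomposition of width at most $9w+8$ and depth $2^{O(w)}\log n$ under edge insertions and deletions. He also maintains any bottom-up dynamic program on it. The amortized cost is $2^{O(w)}n$ node evaluations for initialization and $2^{O(w)}\log n$ for each update.

Put unary factors and evidence on pendant edges, and replace a factor by deleting and reinserting its edge. Assign each edge to the highest bag that contains both its ends. The cluster of a node consists of the edges assigned in its subtree, with its bag as the boundary. Each entry of a cluster function is again a sum of $O(1)$ products of $O(1)$ entries of children and edge tables. Clusters of equal height are again edge-disjoint. So the proof of Theorem 2 applies, and each node evaluation costs $\tilde O(b^{K/2})$. $\square$

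## 5 Lower Bounds

We now show that under SETH the exponents in Theorem 2 are optimal. The hard instance is a single time-homogeneous HMM $\mathcal H_K$, and its only local updates are changes of observed symbols.

**The Model.** A hidden state consists of an instruction and five bits, $\mathit{g},\mathit{par},\mathit{cl},\mathit{fm},\mathit{out}$. Before the first step $\mathit{fm}=1$ and the other bits are 0. At each step the model draws one of the following $K+9$ instructions uniformly at random and applies it to the bits. It then emits the instruction together with a coin flip.

| Instruction | Effect | Probability of heads |
|---|---|---|
| `guess` | $g\leftarrow$ a uniform bit | 1 |
| `test`$_j$, $1\le j\le K$ | none | $\pi_j=(1+\theta_j)/4$ if $g=1$, else 1 |
| `halve` | none | $1/2$ if $g=0$, else 1 |
| `xor` | $\mathit{par}\leftarrow\mathit{par}\oplus g$ | 1 |
| `or` | $\mathit{cl}\leftarrow\mathit{cl}\vee\mathit{par}$, then $\mathit{par}\leftarrow0$ | 1 |
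| `true` | $\mathit{cl}\leftarrow1$ | 1 |
| `and` | $\mathit{fm}\leftarrow\mathit{fm}\wedge\mathit{cl}$, then $\mathit{cl}\leftarrow0$ | 1 |
| `next` | $\mathit{out}\leftarrow\mathit{out}\vee\mathit{fm}$, then $\mathit{fm}\leftarrow1$ | 1 |
| `probe` | none | $1/2$ if $\mathit{out}=0$, else 1 |
| `skip` | none | 1 |

This model has $32(K+9)$ states and is $O(1)$-regular. Its shared parameters are $K$ emission probabilities. All observed coins will be heads, so an observation sequence of length $n$ is simply a program.

**Reading the Parameters.** Let $R$ be a power of two. We encode $q_j\in\{0,\dots,R-1\}$ by $\theta_j=(q_j+\frac12)/R$. Let $\ell=4R\lceil\log(20n)\rceil$. For $0\le i<R$, let $\tau_i=(1+i/R)/4$, and choose an integer $a_i$ within 1 of $\ell\log_2(1/\tau_i)$. The program $\mathrm{Compare}(j,i)$ consists of one `guess`, then $\ell$ copies of `test`$_j$, then $a_i$ copies of `halve`. Its length is $O(R\log n)$.

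**Lemma 5.** *Consider a program of length $n$ that contains no `probe` and uses `guess`, `test` and `halve` only inside comparisons. With posterior probability at least $0.9$, every $\mathrm{Compare}(j,i)$ sets $g$ to the truth value of $q_j\ge i$.*

*Proof.* The guesses determine the hidden sequence, and its weight is a product with one term per guess. So the guesses are independent under the posterior. The odds of $g=1$ in $\mathrm{Compare}(j,i)$ are $\pi_j^\ell2^{a_i}$, which is within a factor 2 of $(\pi_j/\tau_i)^\ell$.

We have $\pi_j>\tau_i$ exactly when $q_j\ge i$. Also $|\pi_j-\tau_i|\ge1/(8R)$ and both numbers are at most $1/2$, so $|\log(\pi_j/\tau_i)|\ge1/(4R)$. Each guess is therefore wrong with probability at most $2e^{-\ell/(4R)}\le1/(10n)$. A union bound completes the proof. $\square$

**Evaluating a Formula.** Take a $w$-CNF formula with $N$ variables and $m=N^{O(w)}$ clauses. Set aside $K$ groups of $\log_2R$ *inner* variables, and let $q_j$ denote the assignment to group $j$. The remaining variables are *outer*.

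Whether group $j$ satisfies a given clause is a Boolean function $\chi(q_j)$. With the convention $\chi(-1)=0$, it equals the parity of the truth values of $q_j\ge i$, taken over the indices $i$ with $\chi(i)\ne\chi(i-1)$. The program for a clause has three parts.

1. For each $j$, run $\mathrm{Compare}(j,i)$ followed by `xor` for each of these indices $i$, and then run `or`.
2. Include one *slot*, which holds either `true` or `skip`.
3. Run `and`.

A *block* consists of the programs of all clauses, followed by `next`. We pad it with `skip` to length $\Theta(mR^2\log n)$. The observation sequence consists of $J=\Theta(n/(mR^2\log n))$ blocks, followed by at least one `skip`.

To *load* an outer assignment into a block, set each slot to `true` exactly when that assignment satisfies the slot's clause. This takes at most $m$ evidence changes.

By Lemma 5, the posterior probability that $\mathit{out}=1$ at the last step is at least $0.9$ if some loaded assignment satisfies the formula together with $(q_1,\dots,q_K)$. Otherwise it is at most $0.1$. The last marginal, given within total variation distance $1/3$, distinguishes the two cases.

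Likelihoods within a factor $1.1$ also distinguish them. Keep a second copy of the instance in which the final `skip` is replaced by `probe`. The ratio of the two likelihoods is at least $0.95$ in the first case and at most $0.55$ in the second. In the next theorem, *query* may be read as either of these weak queries.

**Theorem 3 (Optimality).** *Assume SETH. Fix $K\ge1$, $0<\beta<1$ and $\delta>0$. The following hold for $\mathcal H_K$ with $n$ observations, even for randomized algorithms that answer each query correctly with probability $2/3$.*

*(a) No algorithm with polynomial preprocessing performs evidence changes in amortized time $O(n^{\beta K/2-\delta})$, and parameter updates and queries in amortized time $O(n^{1-\beta-\delta})$.*

*(b) If $K\ge3$, no algorithm that is given the observations and at most $n^{\beta K/2}$ parameter values answers a query for each value in total time $O(n^{1+\beta(K/2-1)-\delta})$.*

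*Proof.* We may decrease $\delta$, so assume $\delta<\min(\beta/2,1-\beta)$. In both parts $\log n=\Theta(N)$, so $m=n^{o(1)}$. Let $R$ be the largest power of two not exceeding $n^{\beta/2}$. Then $R^K=\Theta(n^{\beta K/2})$ and $J=n^{1-\beta-o(1)}$. The operations we issue do not depend on earlier answers. Taking majorities over $O(N)$ independent copies therefore makes all answers correct with high probability.

(a) Let the preprocessing time be $O(n^{c})$, where we may take $c\ge K+1$. Set $n=\lceil2^{N/(c+1)}\rceil$. For large $N$ we have $R^KJ\le2^N$.

Divide the $2^N/R^K$ outer assignments into $O(2^N/(R^KJ))$ batches of size $J$, repeating assignments to fill the last one. For each batch, load its assignments into the blocks. Then, for each of the $R^K$ inner assignments, perform one parameter update and one query. The formula is satisfiable exactly when some query falls in the first of the two cases above.

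One batch costs

$$n^{o(1)}\big(Jn^{\beta K/2-\delta}+R^Kn^{1-\beta-\delta}\big)=R^KJ\,n^{-\delta+o(1)}.$$

The total time is $n^{c+o(1)}+2^Nn^{-\delta+o(1)}\le2^{(1-\delta/(c+1)+o(1))N}$. The saving does not depend on $w$, which contradicts SETH.

(b) Let $\sigma=1+\beta(K/2-1)$, so that $R^KJ=\Theta(n^\sigma/(m\log n))$. Choose $n=2^{N/\sigma}\mathrm{poly}(N)$ with $R^KJ\ge2^N$. Since $\beta K/2<\sigma$, we still have $R^K\le2^N$ for large $N$. All outer assignments now fit into one batch, which we write into the initial observations. One query for each inner assignment decides satisfiability. As $\sigma-\delta>1$, the total time is $n^{\sigma-\delta+o(1)}=2^{(1-\delta/\sigma+o(1))N}$. This again contradicts SETH. $\square$

Theorem 3 holds for every $\beta$. By perturbing $\beta$, it also rules out lowering just one of the two update exponents of Theorem 2 while keeping the other. In the same way, part (b) shows for $K\ge3$ that the preprocessing exponent is optimal, and that Corollary 1 is optimal for $t=n^{\beta K/2}$. Taking $\beta=2/(K+2)$ gives the bound $n^{K/(K+2)-o(1)}$ on the slowest operation.

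**MAP Estimation.** A comparison needed about $R$ steps because summation can only detect a large difference in weight. Maximization detects any difference.

**Theorem 4 (MAP).** *Assume SETH, and fix $K\ge1$ and $\delta>0$. Consider $O(1)$-regular chains with 32 states. No algorithm with polynomial preprocessing supports factor changes, parameter updates, and queries for the last variable of an exact MAP configuration, all in amortized time $O(n^{K/(K+1)-\delta})$.*

*Proof.* Let a state consist of the five bits. Let the factor at each position be the indicator of the effect of its instruction. Replace $\mathrm{Compare}(j,i)$ by a single `guess` step with weight $\exp(g(\theta_j-i/R))$. The unique MAP configuration makes every guess correctly, so its last state gives the correct value of $\mathit{out}$.

A block now has length $O(mR)$. Take $\beta=1/(K+1)$, and let $R$ be the largest power of two not exceeding $n^\beta$. Then both $R^K$ and $J$ are $n^{K/(K+1)-o(1)}$. The batching argument of Theorem 3(a) applies with the same choice of $n$. $\square$

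## 6 Conclusion

We have extended adaptive inference to parameters that are shared across a model. For regular factor forests of constant degree and domain size with a constant number $K$ of such parameters, local changes take $\tilde O(b^{K/2})$ time, parameter changes take $\tilde O(n/b)$ time, and high-precision queries take $\tilde O(1)$ time. Under SETH these exponents are optimal, even for a fixed HMM.

The hidden factors grow quickly with $K$, and we have not implemented the algorithm. Whether it pays off in practice, most plausibly for one or two parameters, remains to be tested. We also leave open the exact exponent for MAP estimation, for which Theorem 4 gives only a lower bound.
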